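# A short proof of polynomial learnability in possibilistic instance-based learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Hüllermeier's learnability theorem: possibilistic instance-based learning polynomially learns concepts in the unit square with bounded boundary length, under distributions with bounded density. The proof rests on the triangle inequality and two elementary area estimates. It avoids two steps of the original argument that do not hold in general, although its polynomial has higher degree than the one claimed there. The accompanying convergence theorem is shown to be false for a distribution without a density. It is proved for every distribution with a density, and for all distributions if conflicting predictions are resolved by the nearest neighbor.

*Keywords:* Instance-based learning; Possibility theory; Nearest neighbor classification; PAC learning; Voronoi cells

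## 1. Introduction

An instance-based learner transfers the label of each stored example to the instances around it. How far this transfer should reach is a basic design question. In the special case of POSSIBL analyzed by Hüllermeier [8, Section 5.2], it reaches up to the closest example with a different label. The main theoretical result of [8], Theorem 4, states that this rule polynomially learns planar concepts of bounded boundary length under bounded densities.

The only earlier proof known to us is the one in [8], which follows the analysis of the nearest neighbor rule by Aha, Kibler and Albert [1]. It imports a covering lemma from [1], deduces a convergence theorem for cores and neighborhoods of concepts [8, Theorem 3], and then estimates the area of a strip around the boundary.

Our proof needs none of these three stages. A query can be misclassified only if it lies on the rim of an empty disc or close to an example of the other class. The first event is rare because only so many disjoint triangles fit into a square. The second is rare because a short segment seldom crosses the boundary. Markov's inequality then gives the theorem.

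This route also repairs the result. The original argument assumes that the two estimated concepts are disjoint and that the area of the strip is controlled by the boundary length alone. Both assumptions can fail. We nevertheless obtain the learnability theorem as stated, with the same learner, concepts and distributions. The convergence theorem cannot be retained in full, and we give a counterexample and two corrected versions.

The ingredients have well-known precedents. Sample points on the rim of an empty disc, and their relation to Voronoi cells, come from the theory of $\alpha$-shapes [6]. Replacing a probability for a new point by a count of extreme sample points is Efron's device [7], and bounding such a count by packing disjoint sets is in the spirit of [4]. The segment estimate is a form of Buffon's needle argument, used similarly in [9]. An asymptotic relative of our Lemma 2 is the bound on diameters of Voronoi cells in [5, Theorem 4]. Balls extending to the other class also underlie class cover classifiers, for which overlaps are a recognized issue and consistency is known for continuous distributions with separated class supports [10,11]. No result of these papers is used without proof.

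Section 2 fixes the setting and discusses the original argument. Section 3 contains the new proof. Section 4 treats distributions without a density, and Section 5 gives a summary.

## 2. Background on possibilistic concept approximation

### 2.1. The learning problem

Let $\mathcal X=[0,1]^2$ be divided into a concept $C_1$ and its complement $C_0$, and let $\lambda_x\in\{0,1\}$ be the label of $x$. The sample $S$ consists of points $x_1,\dots,x_n$, drawn independently from a probability measure $\mu$ on $\mathcal X$ and observed with their labels. Write $\mathfrak B_r(x)=\{y\in\mathcal X : |y-x|<r\}$. The possibilistic concept approximation [8, (49)–(51)] is

$$
C_\lambda^{\rm est}=\bigcup_{y\in S,\ \lambda_y=\lambda}\mathfrak B_{\rho(y)}(y),
\qquad
\rho(y)=\min\{|y-z| : z\in S,\ \lambda_z\ne\lambda_y\}, \tag{1}
$$

where $\min\emptyset=\infty$. We count a point as an error unless it supports its own label and no other:

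$$
\operatorname{err}(S)=\mu\bigl\{x : x\notin C^{\rm est}_{\lambda_x}\setminus C^{\rm est}_{1-\lambda_x}\bigr\}.
$$

This bounds the classification error however one decides on points lying in both estimates or in neither.

The class $\mathcal C$ consists of the finite unions of regions bounded by closed curves of total length at most $L$. The class $\mathfrak P_\beta$ consists of the distributions with a density bounded by $\beta$. *Polynomial learnability* means that a sample size polynomial in $1/e$ and $1/d$ gives error at most $e$ with probability at least $1-d$, uniformly over $\mathcal C$ and $\mathfrak P_\beta$.

The following notions are needed only for the convergence statements. The *core* $C_\lambda^-(r)$ is the set of $x$ with $\mathfrak B_r(x)\subseteq C_\lambda$. The *neighborhood* $C_\lambda^+(r)$ is the set of $x$ for which $\mathfrak B_r(x)$ meets $C_\lambda$. A set $A$ is an *$(r,\gamma)$-approximation* of $C_\lambda$ if

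$$
C_\lambda^-(r)\setminus N\subseteq A\setminus N\subseteq C_\lambda^+(r)
$$

for some $N$ with $\mu(N)\le\gamma$. A ball that misses one class lies in the other. Hence $A_0,A_1$ are $(2\varepsilon,\gamma)$-approximations of $C_0,C_1$ whenever $\mu(N)\le\gamma$ and

$$
C_\lambda^-(2\varepsilon)\setminus N\subseteq A_\lambda\setminus A_{1-\lambda}
\qquad(\lambda=0,1). \tag{2}
$$

### 2.2. Two difficulties in the original argument

The proof of [8, Theorem 3] uses $C_0^{\rm est}\cap C_1^{\rm est}=\emptyset$. However, if $S$ consists of two points with different labels, both balls in (1) contain their midpoint.

The proof of [8, Theorem 4] bounds the area of $C_1^+(2\varepsilon)\setminus C_1^-(2\varepsilon)$ by $4\varepsilon L$. However, let $C_1$ consist of $k^2$ discs of circumference $L/k^2$, centered in the cells of a $k\times k$ grid. For any fixed $\varepsilon$ and large $k$, the set in question is all of $\mathcal X$.

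A proof of the theorem as stated must therefore allow for overlapping estimates and for arbitrarily many small components.

## 3. Convergence and learnability

### 3.1. Exposed instances

Fix $0<\varepsilon\le1$. Call $x\in\mathcal X$ *exposed* with respect to $S$ if it lies on the boundary of an open disc of diameter $\varepsilon$ that contains no point of $S$. The disc may extend outside $\mathcal X$. Labels play no role in this definition.

**Lemma 1.** *Suppose that $x$ is not exposed, and that all sample points in $\mathfrak B_{2\varepsilon}(x)$ have label $\lambda$. Then $x\in C_\lambda^{\rm est}\setminus C_{1-\lambda}^{\rm est}$.*

**Proof.** For every $p\in\mathbb R^2$ with $|p-x|=\varepsilon/2$ there is a sample point $y$ with $|y-p|<\varepsilon/2$. Since $|y-x|<\varepsilon$, this point has label $\lambda$ and satisfies $\rho(y)>\varepsilon$. Thus $x\in C_\lambda^{\rm est}$.

Given a sample point $z$ with the other label, choose $p$ on the segment from $x$ to $z$. The corresponding $y$ gives

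$$
\rho(z)\le|z-y|<|z-p|+\varepsilon/2=|z-x|.
$$

So the ball around $z$ does not contain $x$. □

**Lemma 2.** *Let $x_0,\dots,x_n$ be drawn independently from $\mu\in\mathfrak P_\beta$, and let $0<h\le1$. The probability that $x_0$ is exposed with respect to $x_1,\dots,x_n$ is at most*

$$
\pi\beta nh^2+\frac{16}{nh\varepsilon}.
$$

**Proof.** Mark $x_i$ if it is exposed with respect to the other $n$ points and has distance at least $h$ from each of them. The Voronoi cell

$$
\{w\in\mathbb R^2 : |w-x_i|\le|w-x_j|\text{ for all }j\}
$$

of a marked point contains the closed disc of diameter $h$ centered at $x_i$. It also contains the center $p$ of the empty disc. Being convex, it contains the triangle with apex $p$ whose base is the diameter of the first disc perpendicular to $p-x_i$.

These triangles have area $h\varepsilon/4$ and disjoint interiors, and they lie in $[-\frac12,\frac32]^2$. Hence at most $16/(h\varepsilon)$ points are marked. By symmetry, $x_0$ is marked with probability at most $16/((n+1)h\varepsilon)$.

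If $x_0$ is exposed but unmarked, another point lies within distance $h$ of it. This has probability at most $n\beta\pi h^2$. □

### 3.2. Convergence

The two lemmas yield the conclusion of [8, Theorem 3] whenever $\mu$ has a density, bounded or not. This result is not used in Section 3.3.

**Theorem 3.** *Let $\mu$ have a density, let $C_1\subseteq\mathcal X$, and let $0<\varepsilon,\gamma,d<1$. There is an $n_0=n_0(\mu,\varepsilon,\gamma,d)$ such that, with probability at least $1-d$, the sets $C_0^{\rm est},C_1^{\rm est}$ are $(2\varepsilon,\gamma)$-approximations of $C_0,C_1$ for all $n\ge n_0$.*

**Proof.** The sets $N_n$ of points exposed with respect to $x_1,\dots,x_n$ are closed and decrease to a set $N_\infty$. If the density $f$ is bounded, Lemma 2 with $h=n^{-2/3}$ gives $\mathbb E\,\mu(N_n)\to0$. Thus $\mu(N_\infty)=0$ almost surely.

In general, take an integer $b$ with $\mu\{f\le b\}>0$. The observations falling in $\{f\le b\}$ form an independent sequence from the conditional distribution, whose density is bounded. Discarding the other observations only enlarges the exposed sets. Hence $\mu(N_\infty\cap\{f\le b\})=0$ almost surely, and letting $b\to\infty$ again gives $\mu(N_\infty)=0$.

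We can therefore choose $n_0$ with $\Pr(\mu(N_{n_0})\le\gamma)\ge1-d$. Lemma 1 gives (2) with $N=N_{n_0}$ and $A_\lambda=C_\lambda^{\rm est}$ for all $n\ge n_0$. □

### 3.3. Polynomial learnability

We now prove the main result, [8, Theorem 4].

**Theorem 4.** *Let $C_1\in\mathcal C$, $\mu\in\mathfrak P_\beta$ and $K=16+\pi\beta+17\beta^2L$. For every $n\ge1$,*

$$
\mathbb E\operatorname{err}(S)\le Kn^{-1/11}.
$$

*Consequently, if $0<e,d<1$ and $n\ge(K/(ed))^{11}$, then $\operatorname{err}(S)\le e$ with probability at least $1-d$. In particular, the approximation (1) learns $\mathcal C$ polynomially with respect to $\mathfrak P_\beta$.*

**Proof.** Let $\Gamma$ be the union of the bounding curves, and fix $v\in\mathbb R^2$. If $x,x+v\in\mathcal X$ have different labels, the segment between them meets $\Gamma$. Thus $x$ lies in the set $\Gamma-[0,1]v$ swept out by moving $\Gamma$ along $-v$. An arc of length $s$ sweeps out a subset of a rectangle with sides $s$ and $|v|+s$. Cutting the curves into ever shorter arcs shows that the swept set has area at most $L|v|$.

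Now draw a query $x_0$ from $\mu$, independently of $S$. For $i\ge1$, the pair $(x_0,x_i)$ has density at most $\beta^2$, so

$$
\Pr\bigl(|x_i-x_0|<2\varepsilon,\ \lambda_{x_i}\ne\lambda_{x_0}\bigr)
\le\beta^2\int_{|v|<2\varepsilon}L|v|\,dv
=\frac{16\pi}{3}\beta^2L\varepsilon^3. \tag{3}
$$

By Lemma 1, an error at $x_0$ requires that $x_0$ be exposed or that one of the $n$ events in (3) occur. Lemma 2 therefore gives

$$
\mathbb E\operatorname{err}(S)\le\pi\beta nh^2+\frac{16}{nh\varepsilon}+17\beta^2Ln\varepsilon^3.
$$

For $h=n^{-6/11}$ and $\varepsilon=n^{-4/11}$, the right-hand side equals $Kn^{-1/11}$. The second assertion follows from Markov's inequality. □

## 4. Distributions without a density

### 4.1. A counterexample

In [8], the convergence theorem is stated for arbitrary $\mu$. In that generality, the overlap of the two estimates can retain positive mass far from the boundary.

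**Proposition 5.** *Let $C_1=[0,1]\times[\frac12,1]$, and let $\mu$ be uniform on the union of the top and bottom edges of $\mathcal X$. Put $\varepsilon=1/8$ and $\gamma=d=1/16$. For every $n\ge1$, the probability that $C_1^{\rm est}$ is a $(2\varepsilon,\gamma)$-approximation of $C_1$ is less than $1-d$.*

**Proof.** Write the query and the sample as $x_i=(t_i,b_i)$, $0\le i\le n$. The $t_i$ are uniform on $[0,1]$, the labels $b_i$ are fair bits, and all are independent.

Map each $t_i$ to its nearest neighbor among the other $t_j$, which is almost surely unique. On a line, each point has at most two preimages, so at least half of the points lie in the image. By symmetry, with probability at least $1/2$ some $t_i$ is mapped to $t_0$. Take the least such $i$. Conditionally on the $t_j$, we have $b_0=0$ and $b_i=1$ with probability $1/4$. In that case $x_i$ is closer to $x_0$ than to any sample point on the bottom edge, so $x_0\in C_1^{\rm est}$.

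The set $C_1^+(2\varepsilon)$ contains the top edge and misses the bottom edge. Hence $W=\mu(C_1^{\rm est}\setminus C_1^+(2\varepsilon))$ satisfies $W\le1/2$ and $\mathbb EW\ge1/8$. A $(2\varepsilon,\gamma)$-approximation has $W\le\gamma$. If this held with probability at least $1-d$, we would obtain $\mathbb EW\le\gamma+d/2=3/32<1/8$, a contradiction. □

### 4.2. Resolving conflicts

Convergence for all distributions is restored by enforcing the disjointness assumed in [8]. Keep each point of $C_0^{\rm est}\cap C_1^{\rm est}$ only in the estimate that has the label of its nearest sample point, breaking ties by index. Denote the resulting disjoint sets by $\widetilde C_0,\widetilde C_1$. The union bound known as Occam's razor [3] can then replace the covering lemma.

**Theorem 6.** *Let $\mu$ and $C_1\subseteq\mathcal X$ be arbitrary, and let $0<\varepsilon,\gamma,d<1$. Put*

$$
M=\bigl(\lfloor\sqrt2/\varepsilon\rfloor+1\bigr)^2,
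\qquad
n_0=\left\lceil\frac{M\ln2+\ln(1/d)}{\gamma}\right\rceil.
$$

*With probability at least $1-d$, the sets $\widetilde C_0,\widetilde C_1$ are $(2\varepsilon,\gamma)$-approximations of $C_0,C_1$ for all $n\ge n_0$.*

**Proof.** Partition $\mathcal X$ into $M$ squares of diameter less than $\varepsilon$. Let $N$ be the union of those missed by $x_1,\dots,x_{n_0}$. There are $2^M$ unions of squares, and one of mass greater than $\gamma$ is missed with probability at most $\exp(-\gamma n_0)$. Thus $\Pr(\mu(N)>\gamma)\le2^M\exp(-\gamma n_0)\le d$.

Let $n\ge n_0$ and $x\in C_\lambda^-(2\varepsilon)\setminus N$. The nearest sample point $y$ satisfies $|x-y|<\varepsilon$, so $\lambda_y=\lambda$ and $\rho(y)>\varepsilon$. Therefore $x\in C_\lambda^{\rm est}$, and any conflict at $x$ is resolved in favor of $\lambda$. This is (2) with $A_\lambda=\widetilde C_\lambda$. □

**Remark 7.** For fixed $L$ and $\beta$, the argument in [8] would give a sample size of order $e^{-4}\ln(1/(ed))$. We do not prove this rate for the unmodified learner on all of $\mathcal C$. It can be improved, however, under the two assumptions on which that argument relies. Suppose that conflicts are resolved as above, and that $\mu(C_1^+(2\varepsilon)\setminus C_1^-(2\varepsilon))\le c\varepsilon$ for all $\varepsilon$, where $c\ge1$. Then Theorem 6 with $\varepsilon=e/(2c)$ and $\gamma=e/2$ gives error at most $e$, with probability at least $1-d$, from $O(c^2e^{-3}+e^{-1}\ln(1/d))$ examples.

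## 5. Summary and future work

Polynomial learnability by the possibilistic concept approximation, for bounded boundary length and bounded density, follows from Lemmas 1 and 2 and the needle estimate (3). The argument allows overlapping estimates and any finite number of boundary curves. The convergence theorem of [8] fails for general distributions, but it holds if there is a density or if conflicts are resolved by the nearest neighbor.

The exponent $1/11$ was accepted for the sake of brevity, and we do not expect it to be sharp. It would be interesting to determine the optimal rate for the unmodified learner and to compare it with the bounds for other instance-based algorithms [1,2].
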